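\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mbox{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Limit of Smoothing in Quadratic Multi-Leader-Follower Games\\ with Upper Bounds is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of smoothing continuation for quadratic multi-leader-follower games whose follower has upper as well as lower bounds.
The leaders share one weight on the follower's response, and the absolute values in this response are smoothed by a $p$-norm with fixed even $p$.
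We consider the ideal case for the method: the potential is strongly convex at the start, and its minimizer continues, without folds or bifurcations, to a branch of strict Nash equilibria for all smaller smoothing parameters.
Even then, and with two leaders, deciding the sign of a coordinate of the limit is PSPACE-complete.
With lower bounds only, the limit is computable in polynomial time.
More generally, a rule selecting stable equilibria can be realized by such a branch, after adding strategically irrelevant variables in polynomial time, if and only if it is computable in polynomial space.
It follows that tracking the branch can take exponentially many steps and that finding any equilibrium remains PLS-hard when the branch is known to exist.

\medskip \noindent
{\bf Keywords:} Multi-Leader-Follower Games, Nash Equilibria, Smoothing, Continuation Methods, Computational Complexity

\medskip \noindent
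{\bf AMS-MSC2020:} 91A65, 91A68, 90C33, 65H20, 68Q17
\end{abstract}

\section{Introduction and Background}\label{Sec:1}

In a multi-leader-follower game (MLFG), several leaders play a Nash game while anticipating the optimal reaction of a follower.
Inequality constraints make this reaction nonsmooth.
A standard remedy is to smooth it, to solve the game for a large smoothing parameter, and to track the solution as the parameter decreases.
The same principle underlies smoothing methods for mathematical programs with equilibrium constraints \cite{FJQ} and graduated nonconvexity \cite{BZ}.

Herty, Steffensen, and Th\"unen \cite{HST} develop this approach for quadratic MLFGs whose follower has a diagonal Hessian and lower bounds.
Their smoothed games have unique equilibria, accumulation points solve the original game, and a predictor-corrector method tracks the equilibria.
They leave two extensions for future research, upper bounds and nondiagonal Hessians, because both destroy the convexity of the best response.

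Existence is not the obstacle in these extensions.
The leaders share the term that involves the follower, so the game has a potential; see Monderer and Shapley \cite{MS} and Kulkarni and Shanbhag \cite{KS}.
Less is known about computation.
Hori, Tsuyuguchi, and Fukuda \cite{HTF} extend response smoothing to more general followers and obtain stationarity of the limit.
Other recent methods use Gauss--Seidel iterations \cite{FFSS} or regularized Nikaido--Isoda functions \cite{HOF}.
Carvalho et al.\ \cite{CDFLS} show that existence is $\Sigma_2^p$-hard to decide for games among Stackelberg leaders, which has no bearing on potential games, where equilibria always exist.

The familiar risk of continuation in a nonconvex problem is that the path breaks down: it turns back, it bifurcates, or its points cease to be equilibria.
In this paper we ask what the method achieves if none of this happens.
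We call the path a \emph{regular branch} if it starts in a strongly convex problem, is a graph over the smoothing parameter, and consists of strict global Nash equilibria at which the potential has a positive definite Hessian.

Our main result, Theorem \ref{Th:main}, describes the limits of regular branches for the $p$-norm smoothing functions of \cite{HST}.
It concerns stable equilibria, that is, interior strict equilibria which locally minimize the potential and avoid its concave kinks, all with a given margin.
Take any rule that selects a stable equilibrium in polynomial space.
Then one can add strategically irrelevant variables to the game, in polynomial time, so that smoothing produces a regular branch ending at the selected equilibrium.
No other rules can be realized in this way.
In particular, the limit of a regular branch is PSPACE-complete to determine for two leaders, whereas in the model of \cite{HST} it is the solution of a convex quadratic program.
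These are worst-case results for binary encoded data, and our instances have coefficients of exponential magnitude.

The closest earlier work is by Goldberg, Papadimitriou, and Savani \cite{GPS}.
They prove PSPACE-completeness for the homotopy method for Brouwer functions, the Harsanyi--Selten tracing procedure, and the Lemke--Howson algorithm.
Their results require neither a potential nor a path that is monotone in the parameter.
Related theorems concern discrete local search \cite{SY}, the simplex method \cite{FS}, and motion planning \cite{Reif}.
For convex problems, central paths and regularization paths can have exponentially many turns \cite{DNT,MY}, but their end points are easy to compute.
To our knowledge, PSPACE-hardness was not known for a fold-free branch of nondegenerate local minimizers.

The proof uses several known ideas.
Storing bits in slowly deformed potential wells goes back to Landauer \cite{Landauer}, and the reversible simulation is Bennett's \cite{Bennett73,Bennett89}.
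Composed zigzag functions appear in \cite{Telgarsky}, polynomials are obtained from difference quotients of one nonlinearity in \cite{LLPS}, and redundant constraints steer a path in \cite{DNT}.
We combine these with logical gates given by the monodromy of the complex square root.

Section \ref{Sec:2} introduces the model and proves the polynomial space upper bound.
Section \ref{Sec:3} shows that the smoothing of inactive bounds can add any quartic polynomial to the potential.
In Section \ref{Sec:4}, we construct a quartic whose minimizers carry out a computation.
The main theorem is proved in Section \ref{Sec:5}, and Section \ref{Sec:6} draws the consequences for algorithms.
Nondiagonal Hessians are treated in the appendix.

\section{Smoothed MLFGs with Upper Bounds}\label{Sec:2}

Let $I_+$ and $I_-$ partition $\{1,\dots,m\}$.
The follower solves
\begin{equation}\label{follower}
\min_{y\in\R^m}\ \tfrac12 y^\top y-b(x)^\top y\quad\st\quad y_i\ge0\ \ (i\in I_+),\qquad y_i\le0\ \ (i\in I_-),
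\end{equation}
where $b$ is affine.
There are $N\ge2$ leaders, and leader $\nu$ solves
\begin{equation}\label{leader}
\min_{x_\nu}\ \tfrac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu+a^\top y(x)\quad\st\quad x_\nu\in X_\nu .
\end{equation}
Here $Q_\nu$ is symmetric positive definite, $a\in\R^m_+$, and $X_\nu$ is a compact box with nonempty interior.
We put $X=X_1\times\dots\times X_N\subset\R^n$ and $Q=\mathrm{diag}(Q_1,\dots,Q_N)$.
All data are rational and encoded in binary.
Norms are Euclidean unless indicated otherwise, and $\Ball(x,\rho)$ is a closed ball.

The best response is $y_i=\frac12(b_i\pm|b_i|)$ for $i\in I_\pm$.
We fix an even integer $p\ge2$ and smooth it as in \cite{HST}:
\begin{equation*}
y_i^\eps(x)=\tfrac12\big(b_i(x)\pm\phi_\eps(b_i(x))\big)\quad(i\in I_\pm),\qquad \phi_\eps(z)=\big(z^p+(2\eps)^p\big)^{1/p}.
\end{equation*}
Replacing $y$ by $y^\eps$ in \eqref{leader} gives the Nash equilibrium problem NEP$(\eps)$, and NEP$(0)$ is the MLFG.
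A unilateral deviation changes the cost of the deviating leader by the same amount as it changes the potential
\begin{equation}\label{potential}
\Theta_\eps(x)=\tfrac12x^\top Qx+\tilde c^\top x+\sum_{i=1}^m\kappa_i\,\phi_\eps(b_i(x)),
\end{equation}
where $\kappa_i=\pm a_i/2$ for $i\in I_\pm$ and $\tilde c=c+\frac12\sum_ia_i\nabla b_i$.
Every choice of $\tilde c$ and $\kappa$ arises in this way, so we may specify a game by its potential.
General positive diagonal Hessians and affine bounds also lead to \eqref{potential}.
So do two-sided bounds $l\le u$, by the identity $2\,\mathrm{median}(l,b,u)=l+u+|b-l|-|b-u|$.

\begin{remark}[Lower Bounds Only]\label{Rem:convex}
If $I_-=\emptyset$, every $\Theta_\eps$ is strongly convex.
For $\eps>0$, the unique equilibrium of \emph{NEP}$(\eps)$ minimizes $\Theta_\eps$, and as $\eps\to0$ it converges to the minimizer of $\Theta_0$.
This limit solves a convex quadratic program and can be computed exactly in polynomial time \cite{KTK}.
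\end{remark}

A Nash equilibrium is \emph{strict} if each leader's strategy is the unique global minimizer of that leader's problem.

\begin{definition}[Regular Branch]\label{Def:branch}
A game has a regular branch from $\eps_0>0$ if
\begin{enumerate}[label=(\roman*),nosep]
\item $\Theta_\eps$ is strongly convex on $X$ for all $\eps\ge\eps_0$, and
\item there is a continuous map $x(\cdot):(0,\eps_0]\to\operatorname{int}X$ such that every $x(\eps)$ is a strict Nash equilibrium of \emph{NEP}$(\eps)$ with $\nabla^2\Theta_\eps(x(\eps))\succ0$.
\end{enumerate}
\end{definition}

By (i), the starting point $x(\eps_0)$ is the only equilibrium of NEP$(\eps_0)$.
By (ii), the linear systems of the Taylor predictor and of the Newton corrector are nonsingular along the branch.

For the upper bound we use a theorem of Canny \cite{Canny88,Canny93}.
Given a Boolean combination of polynomial inequalities with rational coefficients and two rational points, one can decide in polynomial space whether the points lie in the same connected component of its solution set.

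\begin{lemma}[Limit of a Regular Branch]\label{Lem:upper}
A regular branch is unique and real analytic, and it converges as $\eps\to0$ to a Nash equilibrium $x(0)$ of the MLFG.
Given the game, a rational $\eps_0$, an index $j$, and a rational $\theta$, one can decide in polynomial space whether the $j$-th coordinate of $x(0)$ is at least $\theta$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $(x,\varrho,u,\eps)$ with $x\in X$, $0<\eps\le\eps_0$, and
\begin{equation*}
\varrho_i>0,\qquad \varrho_i^p=b_i(x)^p+(2\eps)^p,\qquad u_i\varrho_i^{p-1}=b_i(x)^{p-1},\qquad Qx+\tilde c+\sum_i\kappa_iu_i\nabla b_i=0.
\end{equation*}
This is a bounded semialgebraic copy of the set of critical points of the functions $\Theta_\eps$.
By the implicit function theorem, the branch is analytic and its graph is open in $\mathcal K$.
The graph is also connected and closed in $\mathcal K$.
Hence it is the connected component of the only critical point at $\eps_0$, which proves uniqueness.
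As a bounded semialgebraic curve, it has a limit.
Since $\Theta_\eps\to\Theta_0$ uniformly, the equilibrium inequalities pass to this limit.

Now add to $\mathcal K$ the hyperplane $\mathcal T=\{\eps=\eps_0\}$ and the set $\mathcal H$ of all points with $\eps=0$ whose $j$-th $x$-coordinate is at least $\theta$.
A sequence in $\mathcal K$ that converges to a point of $\mathcal T$ converges to the start of the branch, so it eventually lies on the branch.
Thus the union of $\mathcal T$ and the branch is open in $\mathcal K\cup\mathcal T\cup\mathcal H$.
Its closure contains only one more point, the end of the branch.
Therefore $\mathcal T$ and $\mathcal H$ lie in the same component if and only if this end point belongs to $\mathcal H$, and Canny's theorem applies.
\end{proof}

Next, we specify the equilibria to be selected and the changes that we make to a game.

\begin{definition}[Stable Equilibrium]\label{Def:stable}
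Let $\rho>0$. A point $x^*$ is a $\rho$-stable equilibrium if
\begin{enumerate}[label=(S\arabic*),nosep]
\item $\Ball(x^*,\rho)\subset X$, and $|b_i|\ge\rho$ on this ball for all $i\in I_-$,
\item $x^*$ minimizes $\Theta_0$ on $\Ball(x^*,\rho)$,
\item $\Theta_0(x_\nu,x^*_{-\nu})\ge\Theta_0(x^*)+\rho\|x_\nu-x_\nu^*\|^2$ for all $\nu$ and all $x_\nu\in X_\nu$.
\end{enumerate}
\end{definition}

These conditions persist if $\rho$ is decreased.
They allow $x^*$ to lie on kinks caused by lower bounds.

\begin{definition}[Padding]
A padding of a game is obtained by two kinds of additions.
First, leaders $1$ and $2$ receive new variables, constrained to boxes, with separate strongly convex quadratic costs.
Second, the follower receives new variables whose bounds are inactive for all strategies of the leaders and whose total contribution to $a^\top y$ vanishes for all these strategies.
\end{definition}

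A padding has the same leaders as the original game.
Its Nash equilibria are those of the original game, with the new variables at the minimizer of their separate costs.

\section{Polynomials Generated by Inactive Bounds}\label{Sec:3}

An inactive bound has no influence on the MLFG, but it does influence NEP$(\eps)$.
We describe the dependence on $\eps$ by the two functions
\begin{equation*}
A(\eps)=\frac{\phi_\eps^{(4)}(1)}{2^p(p-1)(p+1)(p+2)},\qquad B(\eps)=2^{p+1}\phi_\eps''(2)-\phi_\eps''(1).
\end{equation*}

\begin{lemma}[Properties of the Smoothing Function]\label{Lem:phi}
There are rationals $C_p\ge1$ and $\eps_*>0$, depending only on $p$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $|\phi_\eps(z)-|z||\le2\eps$, $|\phi_\eps'(z)|\le1$, and $0\le\phi_\eps''(z)\le C_p\min\{1/\eps,\eps/z^2\}$.
\item $|\phi_\eps^{(j)}(z)|\le C_p$ for $2\le j\le6$, $z\in[\frac12,\frac52]$, and all $\eps>0$.
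\item On $(0,\eps_*]$, the function $A$ is strictly increasing, $\frac12\eps^p\le A(\eps)\le2\eps^p$, and $0<B\le C_pA^2$.
\item On $[\eps_*,\infty)$, we have $|A|\le C_pB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e=2\eps$.
Part (i) follows from $\max\{|z|,e\}\le\phi_\eps(z)\le|z|+e$ and
\begin{equation*}
\phi_\eps'(z)=\big(z/\phi_\eps(z)\big)^{p-1},\qquad\phi_\eps''(z)=(p-1)e^pz^{p-2}\phi_\eps(z)^{1-2p}.
\end{equation*}
For $z\in[\frac12,\frac52]$, we have the binomial series
\begin{equation*}
\phi_\eps(z)=z+\tfrac1pe^pz^{1-p}+\dots\quad(e\text{ small}),\qquad\phi_\eps(z)=e+\tfrac1pz^pe^{1-p}+\dots\quad(e\text{ large}),
\end{equation*}
which may be differentiated termwise.
Hence the derivatives in (ii) are $O(\eps^p)$ as $\eps\to0$ and $O(\eps^{1-p})$ as $\eps\to\infty$, which proves (ii).
Moreover, near zero $A$ is a power series in $\eps^p$ with leading term $\eps^p$.
Finally,
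\begin{equation*}
B(\eps)=(p-1)e^p\Big[\big(1+(e/2)^p\big)^{1/p-2}-\big(1+e^p\big)^{1/p-2}\Big].
\end{equation*}
This is positive, it is $O(\eps^{2p})$ at zero, and it is asymptotic to a positive multiple of $\eps^{1-p}$ at infinity.
Parts (iii) and (iv) follow.
\end{proof}

\begin{lemma}[Realization of Polynomials]\label{Lem:real}
Let $d\in\{2,4\}$ and $z_0\in\{1,2\}$.
Let a box $Z$, a polynomial $\Pi$ of degree at most $d$, and numbers $R,\zeta>0$ be given, all rational.
In polynomial time one can construct follower variables $y_j$ and weights $a_j\ge0$ such that, on $Z$,
\begin{enumerate}[label=(\roman*),nosep]
\item all bounds of these variables are inactive and $\sum_ja_jy_j=0$,
\item for every $\eps>0$, the gradient and the Hessian of $\sum_ja_jy^\eps_j-\phi^{(d)}_{\eps/R}(z_0)\,\Pi$ have norm at most $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every monomial of $\Pi$ is a product $\ell_1\cdots\ell_d$ of variables and factors $1$.
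By the identity
\begin{equation*}
\ell_1\cdots\ell_d=\frac1{2^dd!}\sum_{\iota\in\{\pm1\}^d}\iota_1\cdots\iota_d\,(\iota_1\ell_1+\dots+\iota_d\ell_d)^d,
\end{equation*}
$\Pi$ is a rational combination of polynomially many powers $\ell^d$ of affine functions.
Let $U\ge1$ bound all these $|\ell|$ on $Z$.
For $0<\varpi\le1/(2dU)$ and $|u|\le U$, consider
\begin{align*}
D_\eps(u)&=\varpi^{-d}\sum_{k=0}^d(-1)^{d-k}\binom dk\phi_{\eps/R}(z_0+k\varpi u)\\
&=u^d\int_{[0,1]^d}\phi^{(d)}_{\eps/R}\big(z_0+\varpi u(t_1+\dots+t_d)\big)\,\mathrm dt.
\end{align*}
By Lemma \ref{Lem:phi}(ii), the function $D_\eps(u)-\phi^{(d)}_{\eps/R}(z_0)u^d$ and its first two derivatives are $O(\varpi U^{d+1})$, with a constant depending only on $p$.
Replace every $\ell^d$ by $D_\eps(\ell)$.
For a suitable $\varpi$ with polynomially many digits, the resulting function has the accuracy required in (ii).

Since $\phi_{\eps/R}(z)=\phi_\eps(Rz)/R$, this function has the form $\sum_j\kappa_j\phi_\eps(h_j)$ with affine functions $h_j$ that are positive on $Z$.
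A difference of order $d\ge2$ annihilates affine functions, so $\sum_j\kappa_jh_j=0$.
If $\kappa_j>0$, take a variable with a lower bound and $b_j=h_j$.
If $\kappa_j<0$, take a variable with an upper bound and $b_j=-h_j$.
In both cases the bound is inactive, and $a_j=2|\kappa_j|$ gives $a_jy_j^\eps=\kappa_j(h_j+\phi_\eps(h_j))$.
Hence $\sum_ja_jy_j^\eps=\sum_j\kappa_j\phi_\eps(h_j)$, which vanishes on $Z$ for $\eps=0$.
\end{proof}

\section{Computation along a Curve of Minimizers}\label{Sec:4}

A family of points $x^*_\omega$, indexed by strings $\omega$, is \emph{approximable in polynomial space} if some algorithm, given $\omega$ and $j\in\mathbb N$, finds a rational point within distance $2^{-j}$ of $x_\omega^*$ in space polynomial in $|\omega|+j$, the output included.

We construct a quartic with a curve of minimizers, parametrized by a time $t\in[0,1]$.
The four quarters of this interval have different tasks.
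In the first, the point $x^*=x_\omega^*$ is computed.
In the second, the center of a quadratic penalty moves from the origin to $x^*$.
In the third, the penalty is switched off.
In the fourth, the computation is undone.
Accordingly, let $\sigma$, $\vartheta$, and $\psi_0$ be the piecewise linear interpolants of the following values:
\begin{equation*}
\begin{array}{c|ccccc}
t&0&1/4&1/2&3/4&1\\\hline
\sigma&1&1&1&0&0\\
\vartheta&0&0&1&1&1\\
\psi_0&0&1&1&1&0
\end{array}
\end{equation*}
The penalty will have strength $\sigma(t)$ and center $\vartheta(t)x^*$, and $\psi_0$ measures the progress of the computation.
Note that $\sigma\vartheta$ is piecewise linear as well.

\begin{lemma}[Steering Polynomial]\label{Lem:steer}
Let $x_\omega^*$ be approximable in polynomial space.
Given $\omega$, the dimension $n$ of $x^*_\omega$, a rational bound on $\|x_\omega^*\|$, and a rational $\eta\in(0,1)$, one can compute in polynomial time
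\begin{itemize}[nosep]
\item a box $V$ with variables $v=(v',v'')$, where $v_1$ denotes the first coordinate of $v'$,
\item rational polynomial maps $P:V\to\R$, $s:V\to\R$, $\xi:V\to\R^n$ of degrees at most $4$, $1$, $2$,
\item rationals $\mu,r\in(0,\frac18]$ and $L\ge1$,
\end{itemize}
such that some curve $\bar v:[0,1]\to V$ with $\bar v_1(t)=t$ has the following properties for all $t$.
\begin{enumerate}[label=(P\arabic*),nosep]
\item The curve is $L$-Lipschitz. Its end points can be computed to $j$ digits in time polynomial in $j$ and the input length.
\item $\nabla P(\bar v(t))=0$, $\Ball(\bar v(t),r)\subset\operatorname{int}V$, and $\nabla^2(P+v_1^2)\succeq\mu I$ on this ball.
\item $\nabla^2_{v'v'}P\succeq\mu I$ and $\nabla^2_{v''v''}P\succeq\mu I$ on $V$.
\item $|s(v)-\sigma(t)|\le\eta$ and $\|\xi(v)-\sigma(t)\vartheta(t)x_\omega^*\|\le\eta$ for $v\in\Ball(\bar v(t),r)$.
\end{enumerate}
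\end{lemma}

\begin{proof}
We write the computation as a long word of reversible gates, generate this word by a short program, execute it by a system of quadratic equations, and take the sum of their squares.

\medskip\noindent
(i) \emph{The word.}
Encode the configurations of the polynomial space algorithm by $q$ bits, and let $f$ be its transition map, with halting configurations as fixed points.
A Boolean circuit for $f$ can be built in polynomial time, and the algorithm halts within $2^q$ steps.
We let it leave its output in fixed-point notation at prescribed positions.
Then an explicit rational affine map $\hat x$ sends the final configuration to a point within distance $\eta/2$ of $x_\omega^*$.

A \emph{gate} $g=(i;j,k)$, with $i\notin\{j,k\}$, flips bit $i$ if bits $j$ and $k$ are both $1$.
We allow $j=k$ and keep one bit permanently equal to $1$.
These gates provide negations, conjunctions, and swaps.
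Take registers $\mathsf{in}$, $\mathsf{out}$, and $\mathsf{aux}_1,\dots,\mathsf{aux}_q$ of $q$ bits each, as well as work bits for the circuit.
Let $U_0$ be the word that evaluates the circuit on the work bits, adds the result to $\mathsf{out}$ modulo $2$, and undoes the evaluation.
It has polynomial length.

We define words $U_k$ such that
\begin{equation}\label{Eq:Uk}
U_k:\qquad \mathsf{out}\leftarrow\mathsf{out}\oplus f^{2^k}(\mathsf{in}),\qquad\text{all other bits unchanged},
\end{equation}
provided that the work bits and $\mathsf{aux}_1,\dots,\mathsf{aux}_k$ are zero.
Conjugating $U_{k-1}$ with swaps of registers, we first add $f^{2^{k-1}}(\mathsf{in})$ to $\mathsf{aux}_k$.
We then add $f^{2^{k-1}}(\mathsf{aux}_k)$ to $\mathsf{out}$, and finally repeat the first operation to clear $\mathsf{aux}_k$.
Gates are involutions, so reversing a word inverts its action.
Since \eqref{Eq:Uk} is an involution, we may reverse the middle copy of $U_{k-1}$.
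Thus
\begin{equation*}
U_k=W_0\,U_{k-1}\,W_1\,U_{k-1}^{\mathrm{rev}}\,W_2\,U_{k-1}\,W_3,
\end{equation*}
with explicit words $W_0,\dots,W_3$ of length $O(q)$ that depend on $k$.
In the initial state, $\mathsf{in}$ holds the initial configuration, and the other registers and the work bits are zero.
After $U_q$, the register $\mathsf{out}$ holds the final configuration.
The set $\mathcal G$ of distinct gates in $U_q$ has polynomial size.

\medskip\noindent
(ii) \emph{The clock.}
Let $\Delta\subset\C$ be the boundary of the triangle with vertices $0$ and $\frac32(-1\pm\mathrm i)$.
A \emph{control path} for a word is a continuous map $\lambda:[0,1]\to\C^{\mathcal G}$ of the following kind.
The letters are assigned nonoverlapping intervals in their order.
On the interval of a letter $g$, the coordinate $\lambda_g$ runs once around $\Delta$ from $0$ to $0$, in either direction, and the other coordinates vanish.
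Outside these intervals, $\lambda=0$.

Choose a rational piecewise linear control path $\lambda^0$ for $U_0$.
Let $\psi$ interpolate the values $0,0,1,1,0,0,1,1$ at $0,\frac17,\dots,1$.
Let $e^k$ be a rational piecewise linear path that runs $W_0,\dots,W_3$ on the four intervals where $\psi$ is constant and vanishes elsewhere.
Then
\begin{equation*}
\lambda^k(t)=e^k(t)+\lambda^{k-1}(\psi(t))
\end{equation*}
is a control path for $U_k$.
The path $\lambda=\lambda^q\circ\psi_0$ runs $U_q$ on $[0,\frac14]$, vanishes on $[\frac14,\frac34]$, and runs $U_q^{\mathrm{rev}}$ on $[\frac34,1]$.

A continuous piecewise linear function of one variable is an affine function plus a combination of absolute values, one per breakpoint.
Each level of the recursion calls the previous level only once.
Hence $(\lambda,\sigma,\sigma\vartheta)$ is computed by a program of polynomial size of the form
\begin{equation*}
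u_j=|z_j(t,u_1,\dots,u_{j-1})|,\qquad j=1,\dots,J,
\end{equation*}
where the $z_j$ and the outputs are rational affine functions of $(t,u)$.
We replace its instructions by
\begin{equation}\label{Eq:clock}
u_j=(z_j^2+\delta^2)^{1/2}.
\end{equation}
If $C$ bounds the $1$-norms of the coefficient vectors, each output changes by at most $\delta(C+1)^{J+1}$, by induction on $j$.
Let $\eta'\le\frac1{52}$ be a tolerance, to be fixed in (iv).
We choose $\delta>0$, with polynomially many digits, so that the changes of all outputs sum to at most $\eta'$.
We write $\bar u(t)$ for the values \eqref{Eq:clock} and $\bar\lambda(t)$ for the perturbed control path.

\medskip\noindent
(iii) \emph{The bits.}
We represent bit $i$ by $w_i\in\C$, where $w_i=1$ means $0$ and $w_i=-1$ means $1$.
Consider the quadratic equations
\begin{equation}\label{Eq:bits}
\Phi_i(w,\lambda)=w_i^2-1-\sum_{g=(i;j,k)\in\mathcal G}\lambda_g\,\frac{2-w_j-w_k}4=0 .
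\end{equation}
For $\lambda=0$, the solutions are the bit strings.
While $\lambda(t)$ runs a letter $g=(i;j,k)$, we keep all $w_l$ with $l\ne i$ fixed.
We let $w_i$ be the continuous square root of $1+h\lambda_g(t)$, where $h\in\{0,\frac12,1\}$ is the average of bits $j$ and $k$.
For $h\le\frac12$, this loop has real part at least $\frac14$, so $w_i$ returns to its initial value.
For $h=1$, it winds once around the origin at distance at least $\frac12$, so $w_i$ changes sign.
This is exactly the action of $g$.

We obtain a continuous solution $w^\circ(t)$ of $\Phi(w,\lambda(t))=0$ with $\frac12\le|w_i^\circ|\le\sqrt2$.
It equals the initial state at $t=0$ and $t=1$, and it holds the final configuration in $\mathsf{out}$ for $t\in[\frac14,\frac34]$.

The Jacobian $D(t)=\partial_w\Phi(w^\circ(t),\lambda(t))$ equals $2\,\mathrm{diag}(w^\circ)$, except for off-diagonal entries in the row of the moving bit.
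Their moduli sum to at most $|\lambda_g|/2\le\frac32$.
The diagonal entry has modulus at least $1$ in this row and modulus $2$ in all other rows.
Hence $\|D(t)^{-1}\|_\infty\le2$.
For $\|w-w^\circ(t)\|_\infty\le6\eta'$, we have
\begin{equation*}
\|\partial_w\Phi(w,\bar\lambda(t))-D(t)\|_\infty\le13\eta'\le\tfrac14,\qquad\|\Phi(w^\circ(t),\bar\lambda(t))\|_\infty\le\tfrac32\eta'.
\end{equation*}
So $w\mapsto w-D(t)^{-1}\Phi(w,\bar\lambda(t))$ maps this neighborhood into itself and is a contraction with factor $\frac12$.
Its fixed point $\bar w(t)$ is continuous in $t$ and satisfies
\begin{equation}\label{Eq:wbar}
\Phi(\bar w,\bar\lambda)=0,\qquad\|\bar w-w^\circ\|_\infty\le6\eta',\qquad\|\partial_w\Phi(\bar w,\bar\lambda)^{-1}\|_\infty\le4 .
\end{equation}
These estimates hold for each $t$ separately, so errors do not accumulate along the word.
At $t=0$ and $t=1$ the point $w^\circ$ is known, and the contraction computes $\bar w$ to any number of digits in polynomial time.

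\medskip\noindent
(iv) \emph{The polynomials.}
Put $v'=(t,u,\operatorname{Re}w,\operatorname{Im}w)$, and let $v''$ be a second copy of these variables.
Let $\bar v(t)$ consist of two copies of $(t,\bar u(t),\operatorname{Re}\bar w(t),\operatorname{Im}\bar w(t))$.
The coefficients of the program give a bound on $\bar u$, so we can compute a box $V$ that contains the curve with margin $1$.

Let $s$ be the affine output of the program for $\sigma$.
Let $\xi$ be the product of the affine output for $\sigma\vartheta$ and the map $\hat x$, evaluated at the numbers $(1-\operatorname{Re}w_i)/2$ of the register $\mathsf{out}$.
The function $\sigma\vartheta$ vanishes outside $[\frac14,\frac34]$.
Therefore, at the unperturbed values of $u$ and $w$, the inequalities in (P4) hold with $\eta/2$.
By \eqref{Eq:wbar}, they hold at $\bar v(t)$ with $3\eta/4$ for a tolerance $\eta'$ computed from $\eta$ and the coefficients of $\hat x$.

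Let $H(v')$ collect the quadratic polynomials $u_j^2-z_j^2-\delta^2$, $\operatorname{Re}\Phi_i$, and $\operatorname{Im}\Phi_i$, with the affine outputs of the program substituted for $\lambda$.
Define
\begin{equation*}
P(v)=\|H(v')\|^2+L_1^2\|v'-v''\|^2,\qquad\Psi(v)=\big(v_1,\,H(v'),\,L_1(v'-v'')\big),
\end{equation*}
where $L_1\ge1$ is so large that $2L_1^2\ge1+\|\nabla^2\|H\|^2\|$ on $V$.
This gives (P3).

We have $\Psi(\bar v(t))=(t,0,0)$ and $P+v_1^2=\|\Psi\|^2$.
Along the curve, $\nabla P=0$ and
\begin{equation*}
\nabla^2(P+v_1^2)=2\,(\partial\Psi)^\top\partial\Psi .
\end{equation*}
The square matrix $\partial\Psi$ is block lower triangular.
Its diagonal blocks are $1$, the numbers $2\bar u_j\ge2\delta$, the real form of $\partial_w\Phi$, and $-L_1I$.
By \eqref{Eq:wbar} and forward substitution, we can compute a number $L\ge1$ with polynomially many digits such that $\|(\partial\Psi)^{-1}\|\le L$ along the curve.
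The inverse function theorem now gives $\|\mathrm d\bar v/\mathrm dt\|\le L$, which completes (P1).
Moreover, the Hessian above is at least $2L^{-2}I$.
We put $\mu=L^{-2}/8$.
Bounds on $V$ for the third derivatives of $P$ and the first derivatives of $s$ and $\xi$ then yield a radius $r\le\frac18$ for which (P2) and (P4) hold.
\end{proof}

\section{Relation between Smoothing and Polynomial Space}\label{Sec:5}

We now let the smoothing parameter drive the time $t$, and we let the penalty carry the leaders to the computed equilibrium.

\begin{theorem}[Equilibria Selected by Smoothing]\label{Th:main}
Fix an even $p\ge2$.
Let games $G_\omega$ of the form \eqref{follower}--\eqref{leader} and rationals $\rho_\omega>0$ be computable from $\omega$ in polynomial time.
Let $x_\omega^*$ be a $\rho_\omega$-stable equilibrium of $G_\omega$.
Then the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
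\item The family $x_\omega^*$ is approximable in polynomial space.
\item From $\omega$ one can compute in polynomial time a rational $\eps_0>0$ and a padding of $G_\omega$ that has a regular branch from $\eps_0$, along which the original variables converge to $x_\omega^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
That (b) implies (a) follows from Lemma \ref{Lem:upper} by bisection.
Assume (a), and drop the index $\omega$.
We first construct the padding, then examine the old and the new variables separately, and finally assemble the branch.

\medskip\noindent
(i) \emph{Construction.}
We choose a fixed number of rational constants.
Each is computed in polynomial time from the data and the earlier constants, without knowledge of $x^*$.

After a translation, $X$ is centered at the origin.
After decreasing $\rho$, we have $\rho\le1$ and $Q\succeq2\rho I$.
By Lemma \ref{Lem:phi}(i) and (S1), we can compute $\Gamma\ge1$ such that, for all $\eps>0$,
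\begin{gather}
\|x\|\le\Gamma,\quad\|\nabla\Theta_\eps\|\le\Gamma,\quad|\Theta_\eps-\Theta_0|\le\Gamma\eps,\quad\nabla^2\Theta_\eps\succeq(2\rho-\Gamma/\eps)I\quad\text{on }X,\label{Eq:G1}\\
\nabla^2\Theta_\eps\succeq(2\rho-\Gamma\eps)I\quad\text{on }\Ball(x^*,\rho).\label{Eq:G2}
\end{gather}
Put
\begin{equation*}
\gamma=\frac{\rho^3}{16\Gamma^2},\qquad\chi=\frac{\rho^7}{2048\Gamma^2},\qquad\eps_1=\frac\chi\Gamma,\qquad M=\frac{8\Gamma}{\eps_1},\qquad\eta=\frac\chi{2M\Gamma^2},
\end{equation*}
and apply Lemma \ref{Lem:steer} with this $\eta$.
Choose rational points $v^0$ and $v^1$ within distance $r/8$ of $\bar v(0)$ and $\bar v(1)$, with $v^1_1=1$.
Let
\begin{equation*}
S(x,v)=\tfrac12s(v)\|x\|^2-\xi(v)^\top x,
\end{equation*}
and let $C_1\ge1$ bound the gradient and the Hessian of $MS$ on $X\times V$.
Define
\begin{equation*}
\Lambda=\frac1\mu\Big(\frac{8C_1^2}\gamma+\frac{4(L+C_1)}r\Big),\qquad\Pi=\Lambda(P+v_1^2)+MS,\qquad\zeta=\min\{\eps_1,r/8\},
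\end{equation*}
and let $C_2$ bound the Hessian of the quartic $\Pi$ on $X\times V$.
Finally, choose $R$ so large that
\begin{equation*}
\eps_0=R\eps_*\ge\Gamma/\rho\qquad\text{and}\qquad K=2(R/\eps_1)^p\ge C_p^2C_2/\eta,
\end{equation*}
and set
\begin{equation*}
\alpha(\eps)=KA(\eps/R),\qquad\beta(\eps)=\eta C_p^{-1}K^2B(\eps/R).
\end{equation*}
By Lemma \ref{Lem:phi}, $\alpha$ is positive and strictly increasing on $(0,\eps_0]$, it tends to $0$ as $\eps\to0$, and
\begin{equation}\label{Eq:ab}
\alpha(\eps_1/2)\le1\le\alpha(\eps_1),\qquad0<\beta\le\eta\alpha^2\ \text{ on }(0,\eps_0],\qquad\beta\ge C_2|\alpha|\ \text{ on }[\eps_0,\infty).
\end{equation}

We give $v'$ to leader $1$ and $v''$ to leader $2$, with the separable cost $\frac12\|v-v^1\|^2+\Lambda(v_1-1)^2$.
We apply Lemma \ref{Lem:real} three times with tolerance $\zeta/3$, once for $A$ and once for each term of $B$.
The result is a padding whose potential is, up to a constant,
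\begin{equation}\label{Eq:F}
\begin{split}
F_\eps(x,v)={}&\Theta_\eps(x)+\tfrac12\|v-v^1\|^2+\Lambda(v_1-1)^2\\
&+\alpha\,\Pi(x,v)+\tfrac12\beta\big(\|x\|^2+\|v-v^0\|^2\big)+E_\eps(x,v).
\end{split}
\end{equation}
Here $\|\nabla E_\eps\|\le\zeta$ and $\|\nabla^2E_\eps\|\le\zeta$ on $X\times V$ for all $\eps>0$, and $F_0$ is given by the first line alone.

For $\eps\ge\eps_0$, \eqref{Eq:G1} and \eqref{Eq:ab} give $\nabla^2F_\eps\succeq(\rho-\zeta)I\succeq\frac12\rho I$.
This is condition (i) of Definition \ref{Def:branch}.
From now on let $0<\eps\le\eps_0$, and put
\begin{equation*}
\tau=\frac1{1+\alpha},\qquad\bar\alpha=\max\{1,\alpha\},\qquad V_\eps=\Ball(\bar v(\tau),r),\qquad
Y_\eps=\begin{cases}X,&\alpha\ge1,\\ \Ball(x^*,\rho),&\alpha\le1.\end{cases}
\end{equation*}
For $\alpha=1$, both choices of $Y_\eps$ are admitted.

\medskip\noindent
(ii) \emph{The original variables.}
Fix $v\in V_\eps$ and write $g=F_\eps(\cdot,v)$.
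We claim that $\nabla^2g\succeq\gamma\bar\alpha I$ on $Y_\eps$, that the minimizer $\tilde x$ of $g$ on $Y_\eps$ is interior to $Y_\eps$, and that
\begin{equation}\label{Eq:growth}
g(x)\ge g(\tilde x)+\tfrac12\gamma\bar\alpha\|x-\tilde x\|^2\qquad\text{whenever }x=(x_\nu,\tilde x_{-\nu})\in X .
\end{equation}

Suppose first that $\alpha\ge1$.
Then $\eps\ge\eps_1/2$, $\tau\le\frac12$, and $\sigma(\tau)=1$.
By \eqref{Eq:G1} and (P4),
\begin{equation*}
\nabla^2g\succeq\big(\alpha M(1-\eta)-M/4-\zeta\big)I\succeq\alpha I\quad\text{on }X.
\end{equation*}
Since $X$ is convex and symmetric, (S1) gives $\Ball(\vartheta(\tau)x^*,\rho)\subset X$.
By (P4), $\nabla_xS$ differs from $x-\vartheta(\tau)x^*$ by at most $\eta(\Gamma+1)\le\rho/2$.
On a facet of $X$ with outer unit normal $\mathbf n$, we therefore have
\begin{equation*}
\mathbf n^\top\nabla g\ge\alpha M\rho/2+\beta\,\mathbf n^\top x-\Gamma-\zeta>0.
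\end{equation*}
Hence $\tilde x$ is interior, and \eqref{Eq:growth} follows from strong convexity.

Suppose next that $\alpha\le1$.
Then $\eps\le\eps_1$, $\tau\ge\frac12$, $\vartheta(\tau)=1$, and $\beta\le\eta$.
By \eqref{Eq:G2} and (P4),
\begin{equation*}
\nabla^2g\succeq(2\rho-\Gamma\eps_1-M\eta-\zeta)I\succeq\rho I\quad\text{on }\Ball(x^*,\rho).
\end{equation*}
Up to an additive constant, we can write
\begin{equation}\label{Eq:g}
g(x)=\Theta_0(x)+\tfrac12\alpha M\sigma(\tau)\|x-x^*\|^2+e(x),\qquad|e|\le4\chi\ \text{ on }X.
\end{equation}
Indeed, the smoothing of $\Theta_0$, the errors in (P4), the term $\frac12\beta\|x\|^2$, and the term $E_\eps(x,v)-E_\eps(0,v)$ each contribute at most $\chi$.
By (S1), $\Theta_0$ is strongly convex with modulus $2\rho$ on $\Ball(x^*,\rho)$.
By (S2), it follows that $\Theta_0(x)\ge\Theta_0(x^*)+\rho\|x-x^*\|^2$ on this ball.
Thus $g(\tilde x)\le g(x^*)$ implies
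\begin{equation*}
\|\tilde x-x^*\|\le\sqrt{8\chi/\rho}=\frac{\rho^3}{16\Gamma},
\end{equation*}
and $\tilde x$ is interior.
For $x\in\Ball(x^*,\rho)$, inequality \eqref{Eq:growth} follows from strong convexity.
If $x=(x_\nu,\tilde x_{-\nu})$ lies outside this ball, then $\|x_\nu-x_\nu^*\|\ge\rho/2$.
Since $\Theta_0$ is $\Gamma$-Lipschitz, (S3) and \eqref{Eq:g} give
\begin{equation*}
g(x)-g(\tilde x)\ge g(x)-g(x^*)\ge\frac{\rho^3}4-\frac{\rho^3}{16}-8\chi\ge\frac{\rho^3}8\ge\tfrac12\gamma\|x-\tilde x\|^2,
\end{equation*}
where the last step uses $\|x-\tilde x\|\le2\Gamma$.
The claim is proved.

\medskip\noindent
(iii) \emph{The new variables.}
Fix $x\in X$ and put $\mu_\eps=\frac12+\beta+\frac12\alpha\Lambda\mu$.
Since $\Lambda\mu\ge2C_1$, properties (P2) and (P3) yield
\begin{equation}\label{Eq:vv}
\nabla^2_{vv}F_\eps\succeq\mu_\eps I\ \text{ on }V_\eps,\qquad
\nabla^2_{v'v'}F_\eps\succeq\mu_\eps I\ \text{ and }\ \nabla^2_{v''v''}F_\eps\succeq\mu_\eps I\ \text{ on }V.
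\end{equation}
At $\bar v(\tau)$, the gradient of $P$ vanishes.
By the choice of $\tau$, so does the gradient of $\Lambda(v_1-1)^2+\alpha\Lambda v_1^2$.
Using (P1), $1-\tau\le\alpha$, and $\beta\tau\le\alpha$, we obtain
\begin{align*}
\|\nabla_vF_\eps(x,\bar v(\tau))\|&\le L(1-\tau)+\frac r8+\alpha C_1+\beta\Big(L\tau+\frac r8\Big)+\zeta\\
&\le\alpha(2L+C_1)+\frac r4+\frac{\beta r}8<r\mu_\eps .
\end{align*}
With \eqref{Eq:vv}, this shows that $(v-\bar v(\tau))^\top\nabla_vF_\eps(x,v)>0$ on the boundary of $V_\eps$.
Hence the minimizer of $F_\eps(x,\cdot)$ on $V_\eps$ is interior.

Since $\Lambda\mu\ge8C_1^2/\gamma$ and $\zeta^2\le\gamma/8$, the mixed derivatives satisfy, on all of $X\times V$,
\begin{equation}\label{Eq:cross}
\|\nabla^2_{xv}F_\eps\|^2\le(\alpha C_1+\zeta)^2\le2\bar\alpha(\alpha C_1^2+\zeta^2)\le\tfrac12\gamma\bar\alpha\mu_\eps .
\end{equation}

\medskip\noindent
(iv) \emph{The branch.}
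By (ii), \eqref{Eq:vv}, and \eqref{Eq:cross}, the Hessian of $F_\eps$ is positive definite on the convex set $Y_\eps\times V_\eps$.
Let $(x(\eps),v(\eps))$ be the minimizer of $F_\eps$ on this set.
By (ii) and (iii) it is interior, so it is the only critical point there.
For $\alpha=1$, one of the two admitted sets contains the other, so both give the same point.
The local continuation provided by the implicit function theorem stays inside these sets for nearby parameters.
By uniqueness, $(x(\eps),v(\eps))$ is therefore continuous on $(0,\eps_0]$.

Consider a feasible deviation $(\Delta x,\Delta v)\ne0$ of one leader.
Then $\Delta v$ is supported in $v'$ or in $v''$.
We first change $x$ and apply \eqref{Eq:growth}.
At the new point, $\|\nabla_vF_\eps\|\le(\alpha C_1+\zeta)\|\Delta x\|$.
We then change $v$ and apply \eqref{Eq:vv}.
Altogether, the potential increases by at least
\begin{equation*}
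\tfrac12\gamma\bar\alpha\|\Delta x\|^2-(\alpha C_1+\zeta)\|\Delta x\|\,\|\Delta v\|+\tfrac12\mu_\eps\|\Delta v\|^2,
\end{equation*}
which is positive by \eqref{Eq:cross}.
So every point of the branch is a strict Nash equilibrium, and the branch is regular.

As $\eps\to0$, we have $\tau\to1$, so $Y_\eps\times V_\eps$ eventually contains $(x^*,v^1)$.
This point is the unique minimizer of $F_0$ on the compact set $\Ball(x^*,\rho)\times V$.
Since $F_\eps\to F_0$ uniformly, the branch converges to $(x^*,v^1)$.
\end{proof}

\section{Consequences for Numerical Algorithms}\label{Sec:6}

The first consequence should be compared with Remark \ref{Rem:convex}.

\begin{corollary}[PSPACE-Completeness]\label{Cor:pspace}
Fix an even $p\ge2$.
Given a game \eqref{follower}--\eqref{leader} and a rational $\eps_0$, with the promise that there is a regular branch from $\eps_0$, it is PSPACE-complete to decide whether the first coordinate of its limit is nonnegative.
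Hardness holds for games with two leaders and exactly two Nash equilibria, whose first coordinates are $1$ and $-1$.
\end{corollary}

\begin{proof}
Membership is Lemma \ref{Lem:upper}.
For hardness, take $X_1=X_2=[-2,2]$ and
\begin{equation*}
\Theta_0(x)=\tfrac12x_1^2+\tfrac12x_2^2-|x_1+x_2|.
\end{equation*}
A best response lies neither on the boundary nor on the concave kink, so it equals $1$ or $-1$.
The equilibria are therefore $\pm(1,1)$.
The difference $\Theta_0(x_1,1)-\Theta_0(1,1)$ equals $\frac12(x_1-1)^2$ for $x_1\ge-1$ and is at least $2$ otherwise.
By symmetry, both equilibria are $\frac15$-stable.
For a language in PSPACE, let $x_\omega^*=(1,1)$ if $\omega$ belongs to the language and $x_\omega^*=(-1,-1)$ if not.
Theorem \ref{Th:main} provides the reduction.
\end{proof}

The Taylor predictor of \cite{HST} approximates the branch by a piecewise linear function of $\eps$.
The next bound covers predictors of any order and any step size rule.
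It requires no assumption from complexity theory.

\begin{corollary}[Number of Continuation Steps]
For every $k$ there is a two-leader game of size polynomial in $k$ with a regular branch that has the following property.
Any function of $\eps$ that stays within distance $\frac12$ of the branch and is piecewise polynomial of degree at most $d$ has at least $3^k/(d+1)$ pieces.
\end{corollary}

\begin{proof}
Use the game of the previous proof with $x^*=(1,1)$.
In Lemma \ref{Lem:steer}, take $q\ge k$ and let $U_0$ begin with two negations of a spare bit $i$.
This bit is flipped $2\cdot3^q$ times for $t\in[\frac34,1]$, and $\tau$ covers $[\frac12,1)$ along the branch.
Since $6\eta'\le\frac18$ and $r\le\frac18$, there are $3^k$ successive parameter values at which the coordinate $\operatorname{Re}w_i$ of the branch is alternately at least $\frac34$ and at most $-\frac34$.
The approximation has alternating signs at these values.
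So each of its pieces contains at most $d+1$ of them.
\end{proof}

In these instances, some equilibrium is easy to find by other means.
One might hope that this is always so when a regular branch exists.
The last corollary excludes this unless all problems in PLS can be solved in polynomial time.
It uses the theorem of Sch\"affer and Yannakakis \cite{SY} that it is PLS-complete to find a cut in a weighted graph that cannot be improved by moving one vertex.

\begin{corollary}[Finding Any Equilibrium]
With the number of leaders as part of the input, finding a Nash equilibrium of \eqref{follower}--\eqref{leader} is PLS-hard, even if the game is promised to have a regular branch from a given $\eps_0$ that ends in a global minimizer of the potential.
\end{corollary}

\begin{proof}
Take a graph without isolated vertices and with positive integer edge weights $w_1,\dots,w_k$.
Replace $w_e$ by $2^kw_e+2^{e-1}$.
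Local optima for the new weights are local optima for the old ones, and moving a vertex now always changes the weight of the cut.
Let $W$ be the total weight.
We use one leader per vertex, with $X_\nu=[-1,1]$ and
\begin{gather*}
\Theta_0(x)=100W\sum_\nu\big(|x_\nu|-\tfrac12\big)^2+\sum_{e=\{\nu,\nu'\}}w_e\,h(x_\nu+x_{\nu'}),\\
h(u)=|u-\tfrac14|+|u+\tfrac14|-|u-\tfrac34|-|u+\tfrac34|+1.
\end{gather*}
Up to a constant, this has the form \eqref{potential}.
The function $h$ takes values in $[0,1]$.
It equals $0$ for $|u|\le\frac14$ and $1$ for $|u|\ge\frac34$.

Every best response is within $\frac1{10}$ of $\pm\frac12$.
If all coordinates have this property, the second sum is the weight of the edges not cut by the signs of $x$.
Hence every Nash equilibrium lies in $\{\pm\frac12\}^N$ and describes a locally optimal cut.

Let $x^*$ describe the lexicographically first maximum cut.
It is computable in polynomial space and minimizes $\Theta_0$.
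A unilateral deviation by $|\Delta|\le\frac14$ costs $100W\Delta^2$.
A deviation to within $\frac14$ of $-x_\nu^*$ costs at least $1$.
Any other deviation costs at least $100W/16-W\ge1$.
Thus (S3) holds with $\rho=\frac1{10}$.
So does (S1), because $\frac14-\frac{\sqrt2}{10}\ge\frac1{10}$.
Theorem \ref{Th:main} yields a padding with the promised branch, and each of its equilibria describes a locally optimal cut.
\end{proof}

\section{Conclusion and Outlook}

Upper bounds in the follower's problem change the nature of smoothing continuation.
Without them, the method solves a convex program.
With them, it can select stable equilibria by any polynomial space rule, even though it starts from a strongly convex problem and meets only nondegenerate strict Nash equilibria.
Unless $\mathrm P=\mathrm{PSPACE}$, a polynomial time guarantee for finding the limit must therefore rest on more than regularity, for instance on bounds for the magnitude of the data and the conditioning along the branch.

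Two questions remain open.
The first is whether hardness persists for integer data of polynomial magnitude.
The second concerns smoothing functions that agree with $|z|$ outside an interval of length $O(\eps)$.
They are also admitted in \cite{HST}, but Lemma \ref{Lem:phi} does not cover them.

\appendix
\section{Appendix}

\subsection{Nondiagonal Follower Hessians}

The hardness results also hold for the other extension proposed in \cite{HST}, provided that some follower variables may be unconstrained.
Replace each variable $y_i$ with $i\in I_-$ by a pair that solves
\begin{equation*}
\min_{y',y''}\ \tfrac12(y')^2+\tfrac12(y'+y'')^2+b_i(x)\,y'\quad\st\quad y'\ge0,
\end{equation*}
with weight $0$ on $y'$ and weight $a_i$ on $y''$.
Stationarity gives $y''=-y'$, and the multiplier of the bound is $\lambda=y'+b_i$.
The smoothed complementarity condition $y'+\lambda-\phi_\eps(y'-\lambda)=0$ then yields $y''=\frac12(b_i-\phi_\eps(b_i))$.
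So all games NEP$(\eps)$ are unchanged.
The new follower has no upper bounds, and its Hessian is positive definite with diagonal blocks of order at most two.

\subsection{A Single Leader}

If all variables are assigned to one leader, \eqref{potential} is the reduced objective of a smoothed bilevel program.
A regular branch then becomes a branch of nondegenerate local minimizers that starts in a strongly convex problem.
The decision procedure of Lemma \ref{Lem:upper} uses only these properties.
By Corollary \ref{Cor:pspace}, determining the limit of such a branch is PSPACE-complete as well.

\begin{thebibliography}{99}

\bibitem{Bennett73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17:525--532, 1973.

\bibitem{Bennett89} C.~H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM Journal on Computing}, 18:766--776, 1989.

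\bibitem{BZ} A.~Blake and A.~Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.

\bibitem{Canny88} J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{Proceedings of STOC}, 1988.

\bibitem{Canny93} J.~Canny. Computing roadmaps of general semi-algebraic sets. \emph{The Computer Journal}, 36:504--514, 1993.

\bibitem{CDFLS} M.~Carvalho, G.~Dragotto, F.~Feijoo, A.~Lodi, and S.~Sankaranarayanan. When Nash meets Stackelberg. arXiv:1910.06452, 2019.

\bibitem{DNT} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Mathematical Programming}, 113:1--14, 2008.

\bibitem{FJQ} F.~Facchinei, H.~Jiang, and L.~Qi. A smoothing method for mathematical programs with equilibrium constraints. \emph{Mathematical Programming}, 85:107--134, 1999.

\bibitem{FS} J.~Fearnley and R.~Savani. The complexity of the simplex method. In \emph{Proceedings of STOC}, 2015.

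\bibitem{FFSS} B.~Franci, F.~Fabiani, M.~Schmidt, and M.~Staudigl. A Gauss--Seidel method for solving multi-leader-multi-follower games. arXiv:2404.02605, 2024.

\bibitem{GPS} P.~W. Goldberg, C.~H. Papadimitriou, and R.~Savani. The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions. \emph{ACM Transactions on Economics and Computation}, 1(2), 2013.

\bibitem{HST} M.~Herty, S.~Steffensen, and A.~Th\"unen. Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941, 2018.

\bibitem{HOF} A.~Hori, T.~Okuno, and E.~H. Fukuda. A regularized Nikaido--Isoda function approach to multi-leader-follower games. arXiv:2606.20013, 2026.

\bibitem{HTF} A.~Hori, D.~Tsuyuguchi, and E.~H. Fukuda. A method for multi-leader--multi-follower games by smoothing the followers' response function. \emph{Journal of Optimization Theory and Applications}, 203, 2024.

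\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{KS} A.~A. Kulkarni and U.~V. Shanbhag. An existence result for hierarchical Stackelberg v/s Stackelberg games. \emph{IEEE Transactions on Automatic Control}, 60:3379--3384, 2015.

\bibitem{Landauer} R.~Landauer. Irreversibility and heat generation in the computing process. \emph{IBM Journal of Research and Development}, 5:183--191, 1961.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{Proceedings of ICML}, 2012.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

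\bibitem{Reif} J.~H. Reif. Complexity of the mover's problem and generalizations. In \emph{Proceedings of FOCS}, 1979.

\bibitem{SY} A.~A. Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM Journal on Computing}, 20:56--87, 1991.

\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proceedings of COLT}, 2016.

\end{thebibliography}

\end{document}
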